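# A Short Proof That Trial and Error Learning Leads to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Young's *interactive trial and error learning* is a rule under which each player responds only to her own payoffs. Young showed that, in a finite interdependent game with a pure Nash equilibrium, the rule produces equilibrium play almost all of the time when experiments are rare. We give a short proof that uses no resistances, spanning trees or limiting distributions. It consists of one extremal choice and the fact that a stationary Markov chain enters a set as often as it leaves it. With experimentation probability $\varepsilon$, the long-run frequency of non-equilibrium play is at most $K\varepsilon$, where $K$ depends only on the action space and on the assumed bound on the response function. The order $\varepsilon$ is sharp, and the constant cannot be taken to be 1, as a literal reading of the original statement would require. The method also covers all finite two-person games with a pure equilibrium.

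## 1. Introduction

Imagine several radio transmitters, each of which must select a channel. A transmitter can measure the quality of its own connection, but it cannot tell how many others are present or which channels they use. It can try a different channel now and then, and it can notice that its usual channel has deteriorated. Is this enough to bring the system to a configuration in which no transmitter would gain by switching?

Several learning rules work with so little information. Regret testing approaches equilibrium in two-person games (Foster and Young, 2006) and in generic $n$-person games (Germano and Lugosi, 2007). Marden, Young, Arslan, and Shamma (2009) showed that in weakly acyclic games it is enough to experiment occasionally and keep the experiments that succeed. Young (2009) added *moods*, which let a player react to changes caused by others. His rule yields pure equilibrium play most of the time in every finite game that has a pure equilibrium and satisfies a condition called interdependence.[^1]

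Young's proof has two substantial parts. The first constructs paths to equilibrium by following the players' moods through a series of cases. The second rearranges spanning trees of the state space in order to apply the theory of stochastic stability (Young, 1993). Later analyses of variants of the rule, such as Pradelski and Young (2012) and Taupin, Leturc, and Le Martret (2025), rely on the same theory.

The present paper replaces both parts. In place of the path construction, we examine a single reachable state that is maximal in a suitable order. In place of the trees, we compare stationary probability flows along one path. The only outside result needed is the ergodic theorem for finite Markov chains. The conclusion is also more precise, since it gives an error bound that is linear in the experimentation probability and uniform over the interdependent games on a given action space that have a pure equilibrium.

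[^1]: References to Young's claims, theorems and footnotes follow the version dated July 2, 2007.

## 2. Interactive trial and error learning

Let $G$ be a game with players $N=\{1,\dots,n\}$, finite joint action space $A=\prod_i A_i$, and payoff functions $u_i:A\to\mathbb R$. The state of player $i$ consists of a *mood* (content, watchful, hopeful or discontent), a *benchmark action* $\bar a_i$, and a *benchmark payoff* $\bar u_i$. A *state* of the process lists the states of all players. In each period the players randomize independently, as follows.

**Choosing an action.** A content player *experiments* with probability $\varepsilon$, in which case she draws an action uniformly from $A_i\setminus\{\bar a_i\}$. Otherwise she plays $\bar a_i$. (A player with only one action never experiments.) A watchful or hopeful player plays $\bar a_i$. A discontent player draws an action uniformly from $A_i$; this does not count as an experiment.

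**Updating.** Suppose that player $i$ has played $a_i$ and received the payoff $v$.

- If she experimented, she remains content. She adopts $(a_i,v)$ as her benchmarks if $v>\bar u_i$, and otherwise keeps the old ones.
- If she was discontent, then with probability $\phi(v,\bar u_i)$ she becomes content with benchmarks $(a_i,v)$, and otherwise her state is unchanged. The *response function* satisfies $\theta\le\phi\le1-\theta$ for a fixed $\theta>0$.
- In all other cases her new mood is given by the following table. Her benchmarks change only where indicated.

| Old mood | $v<\bar u_i$ | $v=\bar u_i$ | $v>\bar u_i$ |
|---|---|---|---|
| content | watchful | content | hopeful |
| watchful | discontent | content | hopeful |
| hopeful | watchful | content | content, with benchmark payoff $v$ |

We call this rule *ITE learning*.

**Definition.** $G$ is *interdependent* if, for every nonempty proper subset $S\subset N$ and every $a\in A$, there are a player $i\notin S$ and actions $a'_S$ such that $u_i(a'_S,a_{-S})\ne u_i(a)$.

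**Definition.** A property holds *at least $r$ of the time* if, almost surely, the proportion of the first $t$ periods in which it holds has lower limit at least $r$ as $t\to\infty$.

**Theorem 1.** *Given $A$ and $\theta$, there is a constant $K$ with the following property. Let $G$ be any interdependent game on $A$ that has a pure Nash equilibrium. Under ITE learning with any experimentation probability $\varepsilon\in(0,1)$, and from any initial state, a pure Nash equilibrium is played at least $1-K\varepsilon$ of the time.*

In particular, for every $\delta>0$, any experimentation probability $\varepsilon\le\delta/K$ gives equilibrium play at least $1-\delta$ of the time in all of these games at once.

One point about the statement needs care. Young writes the bound as $1-\varepsilon$, using the same letter as for the experimentation probability. What his argument establishes is that the frequency of equilibrium play tends to one as $\varepsilon\to0$, and theorem 1 strengthens this. The literal bound $1-\varepsilon$ is false, because even at an equilibrium each of the $n$ players deviates with probability $\varepsilon$. We prove this at the end of section 5.

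## 3. Discussion

The argument runs as follows. Among the states that can be reached without coincidences of experiments, take one with as many discontent players as possible and, subject to that, the highest total benchmark payoff for the rest. The discontent players cannot lower anyone else's payoff, since that would add to their number. They cannot raise it either, since that would raise the total. By interdependence, either everyone is discontent or no one is, and in both cases equilibrium is immediately accessible.

Next, leaving equilibrium for more than a moment requires two experiments, so it happens with frequency $O(\varepsilon^2)$. Returns are exactly as frequent as departures. Tracing a path to equilibrium backwards shows that every state on it is entered and left with frequency $O(\varepsilon^2)$. Each of these states has exit probability at least of order $\varepsilon$, so it is occupied with frequency $O(\varepsilon)$.

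The underlying mechanisms are Young's: benchmarks rise, discontent spreads, universal discontent permits a jump to equilibrium, and equilibrium withstands a single experiment. The "moves" defined below are a concrete version of his easy transitions. Making a set of dissatisfied players maximal is also the idea behind the satisficing paths of Yongacoglu, Arslan, Pavel, and Yüksel (2024), in a setting without moods or benchmarks. Comparing the difficulty of leaving a set with that of returning step by step is the principle of Ellison (2000). Balancing flows across a cut is classical (Kelly, 1979), and Betz and Le Roux (2016) use a related identity to study perturbed chains without trees. What is new here is the use of one ranking to dispose of all of Young's cases, together with the direct flow estimate for this process.

## 4. Proof of theorem 1: preliminaries

Fix the game and the initial state. A player's benchmark payoff is always either its initial value or a value of her payoff function. The process is therefore a Markov chain, with transition matrix $P$, on a set $Z$ of at most
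$$M=4^n|A|\,(|A|+1)^n$$
states. Put
$$\gamma=\frac{\theta^n}{2n|A|},\qquad K=3n+3n^2M\gamma^{-M}.$$
The theorem is trivial if $\varepsilon>1/(2n)$, so assume $\varepsilon\le 1/(2n)$. In any state, the probability that someone experiments is then at most $n\varepsilon\le1/2$.

The ergodic theorem says that the empirical distribution of a finite Markov chain converges almost surely to a stationary distribution, namely that of the recurrence class which the chain enters (see Norris, 1997, section 1.10). Apply it to the chain of pairs consisting of a state and the action profile played from it. Under a stationary distribution of this chain, the state has a distribution $\mu$ that is stationary for $P$, and the profile is drawn from the state according to the rule. It therefore suffices to show that, *for every stationary $\mu$, a period starting from $\mu$ has non-equilibrium play with probability at most $K\varepsilon$.*

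Fix such a $\mu$, and define the *flow* from $S\subseteq Z$ to $T\subseteq Z$ by
$$F(S,T)=\sum_{x\in S,\ y\in T}\mu(x)P(x,y).$$
We omit braces around single states. Since $F(S,Z)=\mu(S)=F(Z,S)$, subtracting $F(S,S)$ gives
$$F(S,S^c)=F(S^c,S).\tag{1}$$

## 5. Proof of theorem 1

Call a state *settled* if everyone is content and $\bar u_i=u_i(\bar a)$ for all $i$. A settled state can be left only through an experiment. Let $E$ be the set of settled states in which $\bar a$ is a Nash equilibrium. Let $B\supseteq E$ be the set of states that have the same benchmarks as some state in $E$ and in which no one is discontent.

**Definition.** A transition $x\to y$ is a *move* if it can occur in a period in which either (i) no one experiments, or (ii) $x$ is settled and exactly one player experiments. A state is *reachable* from $x$ if a sequence of zero or more moves leads to it from $x$.

**Claim 1.** *Let $x$ be a state with benchmarks $(\bar a,\bar u)$ and discontent set $D$, and let $a$ be a profile with $a_i=\bar a_i$ for all $i\notin D$. Then a state is reachable from $x$ in which*

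- *the members of $D$, and all $i\notin D$ with $u_i(a)<\bar u_i$, are discontent;*
- *every other player $i$ is content with benchmarks $(a_i,u_i(a))$.*

**Proof.** Let $a$ be played twice, with anyone who is or becomes discontent remaining so. This involves no experiments. By the table, a player outside $D$ who twice receives the payoff $v$ ends up discontent if $v<\bar u_i$, and content with benchmark payoff $v$ if $v\ge\bar u_i$. ∎

**Claim 2.** *From every state, some state in $E$ is reachable.*

**Proof.** The *rank* of a state with discontent set $D$ is the pair
$$\Big(|D|,\ \sum_{i\notin D}\bar u_i\Big),$$
and ranks are compared lexicographically. Among the states reachable from the given one, choose $x$ of greatest rank. Let $D$ and $(\bar a,\bar u)$ refer to $x$. Then
$$u_i(a_D,\bar a_{-D})=\bar u_i\qquad\text{for all } i\notin D\text{ and all }a_D.\tag{2}$$
To see this, apply claim 1 to $(a_D,\bar a_{-D})$. If some $i\notin D$ received less than $\bar u_i$, the first coordinate of the rank would increase. If none received less and some received more, the first coordinate would be unchanged and the second would increase.

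By (2) and interdependence, $D=N$ or $D=\varnothing$.

If $D=N$, the players can draw a pure equilibrium and all become content. This is a move into $E$.

If $D=\varnothing$, then (2) and claim 1 give a reachable settled state with the same benchmarks and rank as $x$. A profitable experiment from this state would raise the experimenter's benchmark payoff and leave the others' unchanged, with no one becoming discontent. That would increase the rank. Hence $\bar a$ is an equilibrium, and the settled state is in $E$. ∎

**Claim 3.** *Every move $x\to y$ satisfies $P(x,y)\ge\gamma\varepsilon$ and $P(x,y)\ge\gamma\,(1-P(x,x))$.*

**Proof.** In a move of type (i), the content players all refrain from experimenting with probability at least $1/2$. Each discontent player $i$ obtains the required action and mood with probability at least $\theta/|A_i|$. Hence $P(x,y)\ge\theta^n/(2|A|)\ge\gamma$. In a move of type (ii), $P(x,y)\ge\varepsilon/(2|A|)\ge\gamma n\varepsilon$, while $1-P(x,x)\le n\varepsilon$ because $x$ is settled. ∎

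**Claim 4.** *We have $\mu(B\setminus E)\le2n\varepsilon$ and $F(B,B^c)\le3n^2\varepsilon^2$.*

**Proof.** If no one experiments in a state of $B$, then everyone receives her benchmark payoff and the next state is in $E$. Using (1),
$$\tfrac12\,\mu(B\setminus E)\le F(E^c,E)=F(E,E^c)\le n\varepsilon .$$
Leaving $B$ from $B\setminus E$ requires an experiment. Leaving $B$ from $E$ requires two simultaneous experiments, because a lone experimenter cannot gain, and the other players, being content, neither change their benchmarks nor become discontent in one period. Therefore
$$F(B,B^c)\le 2n\varepsilon\cdot n\varepsilon+\binom n2\varepsilon^2\le3n^2\varepsilon^2.\qquad∎$$

**Completion of the proof.** Let $x_0\notin B$. By claim 2 there is a sequence of moves from $x_0$ to $B$; let $x_0\to x_1\to\dots\to x_k$ be a shortest one. Its states are distinct, $k\le M$, and $x_{k-1}\notin B$. Claim 3 gives $F(x_0,x_1)\ge\gamma\varepsilon\mu(x_0)$. For $0<j<k$, claim 3 and (1) give
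$$F(x_j,x_{j+1})\ \ge\ \gamma F(x_j,\{x_j\}^c)\ =\ \gamma F(\{x_j\}^c,x_j)\ \ge\ \gamma F(x_{j-1},x_j).$$
Combining these inequalities with (1) and claim 4,
$$\gamma^M\varepsilon\,\mu(x_0)\ \le\ F(x_{k-1},x_k)\ \le\ F(B^c,B)\ =\ F(B,B^c)\ \le\ 3n^2\varepsilon^2 .$$
Divide by $\gamma^M\varepsilon$, sum over $x_0\notin B$, and add the bound on $\mu(B\setminus E)$. This yields
$$\mu(E^c)\le\big(3n^2M\gamma^{-M}+2n\big)\varepsilon=(K-n)\varepsilon.\tag{3}$$
In a state of $E$, an equilibrium is played unless someone experiments. The probability of non-equilibrium play is thus at most $\mu(E^c)+n\varepsilon\le K\varepsilon$. This proves theorem 1. ∎

**Remark (sharpness).** Let $n\ge2$, and let $G$ be an interdependent game with exactly one pure equilibrium, such as the prisoner's dilemma. Interdependence implies that every player has at least two actions, and any experiment in a state of $E$ produces non-equilibrium play. By (3), the long-run frequency of such play is almost surely at least
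$$(1-K\varepsilon)\big(1-(1-\varepsilon)^n\big)=n\varepsilon-O(\varepsilon^2).$$
This exceeds $\varepsilon$ for all sufficiently small $\varepsilon$. So the order of the error in theorem 1 cannot be improved, and the theorem fails with $K=1$.

## 6. Non-generic payoffs

Young shows by example that interdependence cannot simply be dropped when there are three players. He also shows, by an analysis of best response cycles, that it can be dropped when there are two. The ranking in claim 2 gives a short proof of the latter result.

**Theorem 2.** *If $n=2$, theorem 1 holds, with the same $K$, for every game on $A$ that has a pure Nash equilibrium, whether or not it is interdependent.*

**Proof.** Interdependence was used only in claim 2. Suppose that $E$ is not reachable from some state $z$. Then no state reachable from $z$ has both players discontent. Choose $x$ of greatest rank among these states. Equation (2) and the treatment of $D=\varnothing$ did not use interdependence, so exactly one player is discontent in $x$, say player 1. Let $(b,v)$ be player 2's benchmarks in $x$. By (2), the action $b$ gives her $v$ whatever player 1 does.

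Let player 1 draw a best reply to $b$, with payoff $w$, and become content. This move leads to a settled state with benchmark payoffs $(w,v)$.

Now proceed in rounds. At a settled state, which by assumption is not in $E$, let some player make a profitable experiment, and then apply claim 1 to the new benchmark profile. The experimenter ends the round content, with a strictly higher benchmark payoff. The other player is either discontent, or content with a benchmark payoff no lower than before. In the latter case the state is settled and another round begins. Since $Z$ is finite, some round ends with a discontent player.

The first experimenter is player 2, because player 1 starts at a best reply. From then on her benchmark payoff exceeds $v$. The last round therefore cannot leave player 1 discontent, for the resulting state would outrank $x$. So it leaves player 2 discontent, and the last experimenter is player 1, whose benchmark payoff now exceeds $w$.

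Finally, apply claim 1 to the profile in which player 1 plays his benchmark action and player 2 plays $b$. Player 1 receives at most $w$, so both players end up discontent. This is a contradiction. ∎

## 7. Extensions

Young observes in his footnotes 4 and 6 that the players need not share the same parameters, and the present proof covers this case too. Suppose that each player has her own response function with values in $[\theta,1-\theta]$, and her own experimentation probability in $[\lambda\varepsilon,\varepsilon]$, where $\lambda\in(0,1]$ is fixed. Claims 1, 2 and 4 are unaffected, and claim 3 holds with $\lambda\gamma$ in place of $\gamma$. Theorems 1 and 2 follow with the same substitution in $K$.

Our value of $K$ is very large, and we have not tried to optimize it. The results concern long-run frequencies of pure equilibria, and do not address the speed of learning or mixed equilibria.

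In summary, Young's theorem rests on two observations. A reachable state of greatest rank leads directly to equilibrium, and the process returns to equilibrium exactly as often as it departs.
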